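# Exact Error Exponent of Iteratively Decoded Regular LDPC Codes over the BEC, Near the Threshold and at Large Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the block error probability of a typical $(c,d)$-regular LDPC code, $3\le c<d$, under iterative decoding on the binary erasure channel (BEC). The known bounds on its exponent leave a gap, and the upper bound is guaranteed only for a fraction of the ensemble. We derive an explicit expression and prove that it is the exact exponent in two ranges. For every $(c,d)$, it is exact on an interval of erasure probabilities ending at the decoding threshold. For sufficiently large $d$ and $c\ge5\ln d$, it is exact at all erasure probabilities between $1/d$ and the threshold, which is of order $(\ln c)/d$. The confidence level tends to one, exponentially fast in the expurgated ensemble. A computable sufficient condition covers further cases. The exponent at very small erasure probabilities is not determined.

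## I. Introduction

For the low-density parity-check (LDPC) codes of Gallager [1], density evolution [2] gives the threshold $\delta_{\rm BP}$ of iterative decoding on the BEC. At a finite block length $N$, failures are caused by stopping sets [3], whose average distribution is known [4], [5]. A few codes with small stopping sets dominate the ensemble average of the error probability. The relevant quantity below the threshold is therefore the error exponent of a typical code.

Burshtein and Miller [4] bounded this exponent from below. Goldenberg and Burshtein [6] bounded it from above, using the Dawson–Sankoff inequality and a second moment estimate of Rathi [7]. Their bound carries a confidence level, reported to be at least 70% for the $(4,8)$ ensemble, and they posed the problem of closing the gap to the lower bounds. Related work includes the scaling law of [8], which concerns a window of width $N^{-1/2}$ around the threshold, and the non-rigorous calculation of exponents for optimal decoding in [9].

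We close the gap in two ranges by proving that the exponent equals the function $E^*(\delta)$ in (6) below.

- For every $3\le c<d$, this holds on an interval $[\delta_1,\delta_{\rm BP}]$ of positive length.
- For $d$ above an absolute constant and $5\ln d\le c<d$, it holds on $[1/d,\delta_{\rm BP}]$. At any fixed rate, this covers all but a vanishing fraction of $(0,\delta_{\rm BP})$ as the degrees grow.

Both statements hold for all but an exponentially small fraction of the expurgated ensemble. At low noise, outside the ranges stated in Theorem 1, we claim no improvement on [6].

An erasure pattern can contain exponentially many stopping sets, so we count only the largest one. Several of our tools come from earlier work. The lower bound embeds a rare event in a larger random graph, a device used to count connected graphs in [10]. The description of cores by edge messages follows [11]. Restricting a second moment by means of the planted model is a known method [12]; see [13] for its use under non-reconstruction and [14] for related criteria. The distributional recursion for reconstruction is in the spirit of [15].

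Section II fixes notation and quotes the results we need. Section III derives the two bounds and combines them in Theorem 1. Section IV gives examples, and Section V lists open questions. The lemmas are proved in the appendices.

## II. Preliminaries

### A. Notation

Logarithms are natural. We write $h$ for binary entropy, $H$ for the entropy of a distribution, and $D(\cdot\|\cdot)$ for binary divergence. The coefficient of $x^i$ in a polynomial $f$ is $[x^i]f$. The relation $a\doteq b$ means $a=be^{o(N)}$. For a random variable, $\|\cdot\|$ is the $L^2$ norm and $\operatorname{sd}$ is the standard deviation. Throughout,

$$3\le c<d,\qquad k=c-1,\qquad n=d-1,\qquad \psi(x)=(1+x)^d-1-dx .$$

The degrees are fixed as $N\to\infty$.

### B. A Concentration Inequality for Permutations

Let $G$ be a uniform permutation of $M$ elements, and let $\mathcal G$ be a nonempty set of permutations. Talagrand's inequality [16, Theorem 5.1] implies

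$$\Pr\big(G\text{ differs from every member of }\mathcal G\text{ in more than }\varepsilon M\text{ places}\big)\le \frac{e^{-\varepsilon^2M/16}}{\Pr(\mathcal G)} .\tag{1}$$

### C. LDPC Code Ensembles

The ensemble $\mathcal C^0$ has $N$ variable nodes of degree $c$ and $L=cN/d$ check nodes of degree $d$, with sockets matched uniformly at random. A *stopping set* is a set of variables to which no check is joined by exactly one edge. Unions of stopping sets are stopping sets, so the erased set contains a largest one, the *core*. The iterative decoder leaves exactly the core unresolved [3]. The threshold is

$$\delta_{\rm BP}=\min_{0<p\le1}\frac{p}{(1-(1-p)^n)^k}.\tag{2}$$

The mean number of stopping sets of size $\eta N$ is at most $e^{Ng(\eta)+o(N)}$, where

$$g(\eta)=\inf_{x>0}\Big\{-kh(\eta)+\frac cd\ln(1+\psi(x))-c\eta\ln x\Big\}.$$

Let $\alpha_0$ be the first positive zero of $g$, so that $g<0$ on $(0,\alpha_0)$. Fix $0<\gamma<\alpha_0$. The expurgated ensemble $\mathcal C^\gamma$ consists of the codes with no nonempty stopping set of size at most $\gamma N$. It contains a fraction $1-o(1)$ of $\mathcal C^0$ [4], [5].

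Let $\mathcal C$ be uniform in $\mathcal C^\gamma$. Let $P_e^{\mathcal C}(\delta)$ be the probability that the core is nonempty when bits are erased independently with probability $\delta$, and put

$$E_N(\delta)=-\frac1N\ln P_e^{\mathcal C}(\delta).$$

We write $E_N\lesssim a$ if, for every $\varepsilon>0$, the probability that $E_N>a+\varepsilon$ is exponentially small in $N$. The relation $\gtrsim$ is defined likewise, and $E_N\simeq a$ means that both hold.

## III. Error Exponent for the BEC

### A. The Formula

Let $\varphi(t)=1+t+\dots+t^{k-1}$. For $0<t\le1$, let $x$ be the unique positive solution of

$$(1+x)^n-1=nx\,\varphi(t),\tag{3}$$

and set

$$y=(1+x)^n-1,\qquad u=t^kx,\qquad v=ty,\qquad Z=1+u+v+xy,$$

$$\Delta(t)=\frac u{1+u}\Big(1+\frac1v\Big)^k.$$

The quantities $x,y,u,v$ increase with $t$. From (3),

$$y-v=n(x-u),\qquad Z=1+du+\psi(x),\qquad \theta:=\frac{knu}{v}=\frac{kt^{k-1}}{\varphi(t)}\le1 .\tag{4}$$

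Also, $\theta$ is strictly increasing in $t$.

Put $v_0=n(k-1)/(n-1)$, so that $k-1<v_0<k$. At $t=1$ we have $k=y/(nx)<(1+x)^{n-1}$. Hence $1+y>k+y/n$, which means $v>v_0$. Thus $v=v_0$ at a unique $t_0\in(0,1)$. For $t\in[t_0,1]$ we have $k(1+u)\le k+v/n\le1+v$, and at least one inequality is strict. Therefore

$$\kappa:=\frac{k(1+u)}{1+v}<1\qquad(t_0\le t\le1).\tag{5}$$

**Lemma 1.** *We have $\Delta(1)=\delta_{\rm BP}$ and $\Delta(0+)=\infty$. For some $t_m\in(0,t_0)$, the function $\Delta$ is strictly decreasing on $(0,t_m]$ and strictly increasing on $[t_m,1]$.*

The proof is in Appendix I. With $\delta_0=\Delta(t_0)$, we may now define $E^*$ on $[\delta_0,\delta_{\rm BP}]$ by

$$E^*(\Delta(t))=\Big(c-1-\frac cd\Big)\ln Z+\ln(1+u)-(c-1)\ln(1+v),\qquad t_0\le t\le1.\tag{6}$$

At $t=1$ we have $Z=(1+x)^d$, so $E^*(\delta_{\rm BP})=0$. Differentiation with the help of (4) gives $\mathrm dE^*/\mathrm d\ln\delta=-(xy-uv)/Z$. Thus $E^*$ is positive below the threshold.

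### B. Lower Bound

Fix $0<\delta<\delta_{\rm BP}$. For $dj\le ci$, the *$(i,j)$-model* has $i$ variables and $j$ checks. The $dj$ check sockets are mapped into the $ci$ variable sockets by a uniform injection, and the other variable sockets are unused. Variables are erased independently with probability $\delta$. Let $\omega(i,j)$ be the probability that the core is empty.

An erased stopping set is the core exactly when deleting it and its neighboring checks leaves a graph with empty core. By symmetry among the remaining variable sockets, the remaining graph follows a model of the same kind. So, in the $(i',j')$-model, the probability that exactly $i$ variables lie outside the core and exactly $j$ checks are not adjacent to it is

$$\binom{i'}{i}\delta^{i'-i}\binom{j'}{j}\,
\frac{[x^{c(i'-i)}]\,\psi(x)^{j'-j}(1+x)^{ci'-dj'}}{\binom{ci'}{ci}}\;\omega(i,j).\tag{7}$$

This is at most one for every $(i',j')$. A suitable choice of $(i',j')$ therefore bounds $\omega(i,j)$.

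In this subsection and in Appendices II and III, $x$ and $v$ are free positive parameters, $y=(1+x)^n-1$, and $u,W$ are defined by

$$\frac u{1+u}=\delta\Big(\frac v{1+v}\Big)^k,\qquad W=\frac{(1+v)^k}{(1+u)(1+u+v)^k}.\tag{8}$$

**Lemma 2.** *For each fixed $v>0$, uniformly over $i\le N$ and $dj\le ci$,*

$$\omega(i,j)\le e^{o(N)}W^i(1+du)^j .$$

The proof is in Appendix II. Insert this bound in (7) with $(i',j')=(N,L)$, and sum over $j$. The probability of a core of size $\eta N$, averaged over $\mathcal C^0$, is then at most $e^{NF(\eta,x,v)+o(N)}$, where

$$F(\eta,x,v)=-kh(\eta)+\eta\ln\delta+(1-\eta)\ln W+\frac cd\ln\big(1+du+\psi(x)\big)-c\eta\ln x .$$

Let $\Phi(\eta)=\inf_{x,v>0}F(\eta,x,v)$. Letting $v\to0$ recovers the union bound over stopping sets:

$$\Phi(\eta)\le g(\eta)+\eta\ln\delta .\tag{9}$$

For small $\varepsilon>0$, only an exponentially small fraction of $\mathcal C^\gamma$ has a nonempty stopping set of size below $(\alpha_0-\varepsilon)N$. By compactness, finitely many pairs $(x,v)$ suffice to bound the rates of all larger core sizes by $\max_{[\alpha_0-\varepsilon,1]}\Phi+\varepsilon$. Markov's inequality and the upper semicontinuity of $\Phi$ now give

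$$E_N(\delta)\gtrsim-\max_{\alpha_0\le\eta\le1}\Phi(\eta)\qquad(0<\delta<\delta_{\rm BP}).\tag{10}$$

The maximization is carried out in Appendix III.

**Lemma 3.** *If $\delta_0\le\delta<\delta_{\rm BP}$, the right side of (10) is at least $\min\{E^*(\delta),\ \alpha_0\ln(1/\delta)\}$.*

### C. Upper Bound

Fix $t\in[t_0,1]$. We return to the quantities of Section III-A and write $\Delta=\Delta(t)$.

A *configuration* on a graph consists of an erased set and a fixed point of the decoder's message rules. Each edge has a label $ab$. Here $a$ is the variable-to-check message, $b$ is the check-to-variable message, and 1 means "erased". The rules are as follows.

- A variable sends 1 exactly when it is erased and its other $k$ incoming messages are 1.
- A check sends 1 exactly when at least one of its other $n$ incoming messages is 1.

Give the labels $(11,10,01,00)$ the two weight vectors

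$$\mathsf x=(x,u,1,1),\qquad \mathsf y=(y,1,v,1).$$

Let $\nu_{\rm c}$ be the distribution on valid patterns at a check that is proportional to $\prod_i\mathsf x_{s_i}$, where $s_i$ are the edge labels. Let $\nu_{\rm v}$ be the distribution on valid patterns at a variable that is proportional to $\prod_i\mathsf y_{s_i}$, multiplied by $\Delta$ if the variable is erased and by $1-\Delta$ otherwise.

Put $K=(1+v)^k/(1+u)$. Fix the label of one edge, omit its weight, and sum over the rest of the pattern. At a variable, the four sums are

$$\Delta y^k=Kx,\qquad \Delta v^k=Ku,\qquad (1+v)^k-\Delta v^k=K,\qquad K.$$

At a check they are $y,\ 1,\ y-n(x-u)=v,\ 1$. So the normalizing constants are $KZ$ and $Z$, and both distributions have edge marginal $\pi_s=\mathsf x_s\mathsf y_s/Z$. They therefore define a Markov random field $\mu_t$ on the infinite $(c,d)$-regular tree.

Under $\mu_t$, a variable is erased with probability

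$$\bar\delta=1-(1-\Delta)(1+u)(1+v)/Z .$$

In the following combination of entropies the weights $\mathsf x,\mathsf y$ cancel:

$$S:=H(\nu_{\rm v})+\frac cdH(\nu_{\rm c})-cH(\pi)=-E^*(\Delta)-\bar\delta\ln\Delta-(1-\bar\delta)\ln(1-\Delta).\tag{11}$$

Given that an edge has label $s$, let $P_s^r$ be the law of the labels $2r$ generations away on its variable side. Let $Q_s^r$ be the law of the labels $2r+1$ generations away on its check side. We say that $t$ has *non-reconstruction* if the total variation distances among the four laws $P_s^r$ tend to zero as $r\to\infty$. The same then holds for the $Q_s^r$, which are mixtures of products of the $P_s^r$.

Call a configuration *typical* if the empirical law of its labeled neighborhoods of radius $r_N$ is within $\varepsilon_N$ of the law under $\mu_t$, in total variation. Here $r_N\to\infty$ and $\varepsilon_N\to0$ sufficiently slowly. Appendix IV proves the following.

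**Lemma 4.** *If $t$ has non-reconstruction, there is a set $\mathcal G\subseteq\mathcal C^0$ of probability $e^{-o(N)}$ such that every graph in $\mathcal G$ has at least $e^{NS-o(N)}$ typical configurations.*

**Proposition 1.** *If $t\in[t_0,1]$ has non-reconstruction, then for every $\delta\in(0,1)$,*

$$E_N(\delta)\lesssim E^*(\Delta)+D(\bar\delta\|\delta)-D(\bar\delta\|\Delta).$$

*In particular, $E_N(\Delta)\lesssim E^*(\Delta)$.*

*Proof.* We use two properties of $\mu_t$. First, suppose that a variable sends 0 on an edge. Whether the label is $00$ or $01$, its erasure bit $\iota$ and its other $k$ incoming messages have the law

$$K^{-1}\Delta^{\iota}(1-\Delta)^{1-\iota}\,v^{\,\text{number of incoming ones}},\tag{12}$$

with the outcome "erased and all ones" excluded. Second, a check that sends 0 receives 0 on its other $n$ edges.

*Step 1: few typical configurations share an erased set.* Run the decoder from all-one messages. Its messages dominate those of any configuration with the same erased set. On the tree, let $q_r$ be the probability that a variable-to-check message of the decoder is 1 after $r$ iterations, given that it is 0 in the configuration. By (12), $q_0=1$ and $q_{r+1}=f(q_r)$, where

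$$f(q)=u\Big[\Big(1+\frac{1-(1-q)^n}{v}\Big)^k-1\Big].$$

We have $f(0)=0$ and, for $0<q\le1$,

$$f'(q)\le\theta\exp\Big\{q\Big(\frac{(k-1)n}v-(n-1)\Big)\Big\}<1.$$

The last inequality holds because $\theta\le1$ and $v\ge v_0$, and these are not both equalities. Hence $q_r\to0$.

So, for each fixed $r$, the erased set determines all but a fraction $q_r+o(1)$ of the variable-to-check messages of a typical configuration. These messages determine the remaining ones. At most $e^{o(N)}$ typical configurations therefore share an erased set. Each graph in $\mathcal G$ thus has at least $e^{NS-o(N)}$ distinct such sets, all of size $(\bar\delta+o(1))N$.

*Step 2: transfer to a nearby graph.* Fix $0<\varepsilon<1/2$. Let $G$ differ from some $G'\in\mathcal G$ in at most $\varepsilon'N$ edges, and take a typical configuration on $G'$. We show that, if $\varepsilon'$ is small enough, at most $\varepsilon N$ extra erasures make the decoder fail on $G$.

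Attach each message to the socket that sends it. Call a set $\mathcal M$ of sockets of $G$ *closed* if it has two properties:

- for each variable socket in $\mathcal M$, all other sockets of its node are matched to members of $\mathcal M$;
- for each check socket in $\mathcal M$, some other socket of its node is matched to a member of $\mathcal M$.

If $\mathcal M$ is closed and every variable that owns a member is erased, the decoder sends 1 from all of $\mathcal M$ forever. It then fails, provided that some edge has both its sockets in $\mathcal M$.

We define *cheap* sockets recursively.

- A variable socket is $0$-cheap if it sends 1.
- A check socket is $r$-cheap if it sends 1, or if another socket of its node is matched to an $r$-cheap variable socket.
- A variable socket is $(r+1)$-cheap if it sends 1, or if all other sockets of its node are matched to $r$-cheap check sockets.

Unfolding this definition gives each $r$-cheap check socket a witness set of sockets. It contains at most $k^r$ variable sockets that send 0.

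On the tree, let $p_r$ be the probability that a variable socket sending 0 is not $r$-cheap. Under (12), the mean number of incoming zeros is $k(1+v)^{k-1}/K=\kappa$. Hence $p_{r+1}\le\kappa p_r^n$, and (5) gives

$$p_r\le\kappa^{\,n^{r-1}}\qquad(r\ge1).\tag{13}$$

A check socket fails to be $r$-cheap with probability at most $p_r^n\le p_r$.

Let $\mathcal W$ consist of the checks having a socket that is not $r$-cheap in $G$, or that is matched differently in $G$ and $G'$. Cheapness is a local property. By typicality,

$$|\mathcal W|\le(cp_r+C_r\varepsilon'+o(1))N,$$

where $C_r$ depends only on $r,c,d$. Let $\mathcal M$ be the union of three sets:

- all sockets that send 1;
- all sockets of the checks in $\mathcal W$ and of their neighbors in $G$;
- the witness sets of all check sockets outside $\mathcal W$ that are matched to those neighbors.

This set is closed. Indeed, a node whose edges have changed belongs to $\mathcal W$ or is adjacent to it, and every socket of such a node is matched to a member. Each remaining member satisfies the requirement by the message rules or by the definition of cheapness. For small $\varepsilon'$, some unchanged edge has label $11$, and both its sockets lie in $\mathcal M$.

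At most $d|\mathcal W|(1+ck^r)$ additional variables need to be erased. By (13), this is below $\varepsilon N$ if we first take $r$ large and then $\varepsilon'$ small.

*Step 3: counting.* By (1), all but an exponentially small fraction of the graphs $G$ are within $\varepsilon'N$ edges of $\mathcal G$. For such a $G$, Step 2 enlarges each set from Step 1 to a set on which decoding fails. Each failing set arises from at most $e^{Nh(\varepsilon)}$ of the original sets. Thus

$$\frac1N\ln P_e^G(\delta)\ge S+\bar\delta\ln\delta+(1-\bar\delta)\ln(1-\delta)-h(\varepsilon)+\varepsilon\ln\delta-o(1).$$

Conditioning on $\mathcal C^\gamma$ multiplies the exceptional probability by at most $1+o(1)$. Now use (11), and recall that $\varepsilon$ is arbitrary. ∎

### D. Conditions for Non-Reconstruction

Given a random pair $(\xi,\chi)$ with $0\le\chi\le\xi\le1$, take independent copies $(\xi_{ji},\chi_{ji})$ for $j\le k$ and $i\le n$. Define

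$$A_j=\prod_i(1-\xi_{ji}),\qquad B_j=\sum_i\chi_{ji}\prod_{l\ne i}(1-\xi_{jl}),$$

$$\Pi_0=\prod_j(1-B_j),\qquad \Pi_1=\prod_j(1-A_j),\qquad \Pi_2=\prod_j(1-A_j-B_j),$$

$$z=\Pi_0+\Delta(\Pi_1-\Pi_2),\qquad \bar z=\mathbb Ez .$$

Put

$$\beta=\frac{x-u}{1+x},\qquad \zeta=\Big(\frac v{1+v}\Big)^k,$$

$$\ell_1=(1-\beta)\Delta(\Pi_1-\Pi_2)-\beta\Pi_0,\qquad \ell_2=\Pi_2-\zeta\Pi_0 .$$

The *three-point law* gives $(\xi,\chi)$ the values $(1,1)$, $(\Delta,0)$, $(0,0)$ with probabilities $\beta$, $(1-\beta)\zeta$, $(1-\beta)(1-\zeta)$. Write $\hat a=\max(a,1-a)$. For $t_0\le t<1$, with all moments taken under the three-point law, set

$$\Lambda(t)=\frac1{(1-\beta)\bar z^2}\left[\frac{\|\ell_1\|\big(\|\ell_1\|+\hat\beta\operatorname{sd}z\big)}{\beta}+\frac{\|\ell_2\|\big(\|\ell_2\|+\hat\zeta\operatorname{sd}z\big)}{\zeta(1-\zeta)}\right].\tag{14}$$

Section IV gives these moments in closed form. The next lemma is proved in Appendix V.

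**Lemma 5.** *There are a number $t_1=t_1(c,d)\in[t_0,1)$ and an absolute constant $d_0$ such that $t\in[t_0,1]$ has non-reconstruction in each of the following cases:*

1. *$t<1$ and $\Lambda(t)<1$;*
2. *$t\ge t_1$;*
3. *$d\ge d_0$ and $\Delta(t)\ge1/d$.*

### E. The Exponent

**Theorem 1.** *Let $3\le c<d$ and $0<\gamma<\alpha_0$. For $\delta=\Delta(t)$ with $t\in[t_0,1]$,*

$$E_N(\delta)\gtrsim\min\{E^*(\delta),\ \alpha_0\ln(1/\delta)\}.\tag{15}$$

*In each of the three cases of Lemma 5,*

$$E_N(\delta)\lesssim E^*(\delta).\tag{16}$$

*For every $0<\delta\le\delta_{\rm BP}$,*

$$E_N(\delta)\lesssim D(\delta_{\rm BP}\|\delta).\tag{17}$$

*Moreover, $E_N(\delta)\simeq E^*(\delta)$ in each of the following situations:*

- *(a) for every $(c,d)$ and all $\delta\in[\delta_1,\delta_{\rm BP}]$, for some $\delta_1=\delta_1(c,d)<\delta_{\rm BP}$;*
- *(b) for $d\ge d_1$, $c\ge5\ln d$ and all $\delta\in[1/d,\delta_{\rm BP}]$, where $d_1$ is an absolute constant; in this case $\delta_0<1/d$ and $\delta_{\rm BP}\ge(\ln c)/(2d)$;*
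- *(c) for $\delta=\Delta(t)$ with $t_0\le t<1$, $\Lambda(t)<1$ and $E^*(\delta)\le\alpha_0\ln(1/\delta)$.*

*Proof.* The bound (15) follows from (10) and Lemma 3, and it is trivial at $t=1$. The bound (16) follows from Proposition 1 and Lemma 5. For (17), apply Proposition 1 at $t=1$, where $\bar\delta=\Delta=\delta_{\rm BP}$.

Part (c) is now immediate. Part (a) follows because $E^*(\delta)\to0$ as $\delta\uparrow\delta_{\rm BP}$, while $\alpha_0\ln(1/\delta_{\rm BP})>0$.

For (b), Appendix VI proves the stated estimates of $\delta_0$ and $\delta_{\rm BP}$. It also shows that

$$D(\delta_{\rm BP}\|\delta)<\alpha_0\ln(1/\delta)\qquad(1/d\le\delta\le\delta_{\rm BP}).\tag{18}$$

By (17) and (18), the minimum in (15) must be $E^*(\delta)$. Case 3 of Lemma 5 supplies the matching upper bound. ∎

Since $\mathcal C^\gamma$ contains almost all of $\mathcal C^0$, the same limits hold in probability without expurgation.

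## IV. Numerical Results

Under the three-point law, let

$$m=\mathbb E(1-\xi)^2=(1-\beta)\big(1-\zeta+\zeta(1-\Delta)^2\big).$$

Since $\chi(1-\xi)=0$, we have

$$\mathbb EA_j=\frac1{1+y},\quad \mathbb EB_j=\frac{y-v}{1+y},\quad \mathbb EA_j^2=m^n,\quad \mathbb EA_jB_j=0,\quad \mathbb EB_j^2=n\beta m^{n-1}.$$

Each $\mathbb E\Pi_a\Pi_b$ is the $k$th power of an affine combination of these moments. So (14) can be evaluated directly.

For the $(3,6)$ ensemble, $\delta_{\rm BP}\approx0.4294$ and $\alpha_0\approx0.018$. For the $(4,8)$ ensemble, which is the example in [6], $\delta_{\rm BP}\approx0.3834$ and $\alpha_0\approx0.045$. The table gives rounded evaluations, with exponents in nats. The proof of Theorem 1 does not use them.

| $(c,d)$ | $x$ | $\delta$ | $\Lambda$ | $E^*(\delta)$ | $D(\delta_{\rm BP}\Vert\delta)$ |
|---|---|---|---|---|---|
| (3,6) | 0.34 | 0.4087 | 0.66 | 0.00068 | 0.00089 |
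| (3,6) | 0.32 | 0.3769 | 0.84 | 0.0044 | 0.0058 |
| (3,6) | 0.31 | 0.3619 | 0.94 | 0.0073 | 0.0097 |
| (4,8) | 0.34 | 0.3453 | 0.44 | 0.0025 | 0.0032 |
| (4,8) | 0.32 | 0.3057 | 0.65 | 0.0108 | 0.0137 |
| (4,8) | 0.30 | 0.2697 | 0.93 | 0.0237 | 0.0306 |

In every row $v>v_0$. The quantity $\alpha_0\ln(1/\delta)$ exceeds $0.015$ in the first three rows and $0.045$ in the last three. Theorem 1(c) therefore applies at all six points, including $\delta\approx0.27$ for the $(4,8)$ ensemble, about 30% below its threshold. We have not certified $\Lambda<1$ on the whole intervals between these points.

As a consistency check, the $(3,6)$ values are close to $(\delta_{\rm BP}-\delta)^2/(2\alpha^2)$ with $\alpha\approx0.56$. This is the Gaussian tail suggested by finite-length scaling [8].

## V. Conclusion and Further Research

The iterative decoding exponent of a typical regular LDPC code with $c\ge3$ is given by (6) near the threshold. For large $d$ and $c\ge5\ln d$, the same formula holds down to $\delta=1/d$. In these ranges the upper and lower bounds coincide, and the confidence level tends to one.

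We have not made the constants $\delta_1$, $d_0$ and $d_1$ explicit. The main open case is low noise, where the second term in (15) is the smaller one or (6) is not defined. There we expect the smallest stopping sets to determine the exponent. Irregular ensembles also remain open.

## Appendix I. Proof of Lemma 1

Put $p=x/(1+x)$ in (2). The logarithmic derivative of the ratio there has the sign of $1-knx/y$. Since $y/x$ is increasing, the minimum is attained where $y=knx$, which is $t=1$. The minimum equals $\Delta(1)$ and is less than one. As $t\to0$, we have $\Delta\ge x/((1+u)y^k)\to\infty$.

Write $f^\circ=\mathrm d\ln f/\mathrm d\ln t$. Then

$$\Delta^\circ=\frac{u^\circ}{1+u}-\frac{kv^\circ}{1+v}.$$

Since $\theta$ increases, $u^\circ\ge v^\circ>0$. So $\Delta^\circ>0$ on $[t_0,1]$, by (5).

Now let $t\le t_0$, and put $a=\mathrm d\ln(y/x)/\mathrm d\ln x$. Both $y/x$ and $\varphi$ are polynomials with positive coefficients, in $x$ and in $t$ respectively. Hence $a$ and $\varphi^\circ$ are positive and strictly increasing, and $\varphi^\circ<k-1$. We have

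$$u^\circ=k+x^\circ,\qquad v^\circ=1+x^\circ+\varphi^\circ,\qquad \varphi^\circ=ax^\circ .$$

It follows that $\Delta^\circ$ has the sign of $J_1J_2-1$, where

$$J_1=\frac{v-u}{(1+u)\varphi^\circ}=\frac x{1+u}\Big(n-\frac\theta k\Big)\frac{\varphi^2}{\varphi'},\qquad J_2=1-\frac{k-1-\varphi^\circ}{ka+k-1}.$$

The factor $J_2$ is positive and strictly increasing. We show that $J_1$ is nondecreasing. Using $v\le v_0$, $n\ge k+1$ and $\theta^\circ\le k-1$, we get

$$\Big(\frac x{1+u}\Big)^\circ\ge-ku=-\frac{\theta v}n\ge-\theta\,\frac{k-1}k,\qquad
\Big(n-\frac\theta k\Big)^\circ\ge-\frac{\theta(k-1)}{kn-1}\ge-\frac\theta k .$$

Differentiating $1/\varphi=(1-t)/(1-t^k)$ twice gives

$$2\varphi'^2-\varphi\varphi''=kt^{k-2}\sum_{j=1}^{k-1}j(k-j)t^{j-1}\ge kt^{k-2}\varphi' .$$

Hence $(\varphi^2/\varphi')^\circ\ge\theta$. Adding the three bounds gives $J_1^\circ\ge0$.

So $\Delta^\circ$ changes sign at most once, from negative to positive. It does change sign, because $\Delta(0+)=\infty$. ∎

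## Appendix II. Proof of Lemma 2

Apply $\delta<\delta_{\rm BP}$ with $p=u/(1+u)$ in (2), and differentiate (8). This gives

$$1+v>(1+u)^n,\qquad \frac{\mathrm du}{\mathrm dv}=\frac{ku(1+u)}{v(1+v)},\qquad \frac{\mathrm d\ln W}{\mathrm du}=-\frac c{1+u+v}.\tag{19}$$

In particular, $v>nu$.

The lemma is trivial when $i=o(N)$. By compactness, it suffices to treat sequences with $i$ of order $N$ and $dj/(ci)\to\rho\in[0,1]$. We prove

$$\limsup\frac1i\ln\omega(i,j)\le\inf_{v>0}\Gamma(v),\qquad \Gamma(v)=\ln W+\frac{c\rho}d\ln(1+du).$$

By (19), $\Gamma'$ has the sign of $\rho-\rho(v)$, where $\rho(v)=(1+du)/(1+u+v)$. This function lies in $(0,1)$. It tends to 1 as $v\to0$ and to 0 as $v\to\infty$.

If $\rho=1$, the infimum is 0 and there is nothing to prove. If $\rho=0$, the infimum is $\ln(1-\delta)$. The claim then follows because successful decoding allows at most $j=o(i)$ erasures.

Otherwise the infimum is attained at some $v$ with $\rho(v)=\rho$. For this $v$, put $M=ci/(1+u+v)$, so that $dj=M(1+du)+o(N)$. Choose, up to rounding,

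$$ci'=M(1+u)(1+v),\qquad dj'=M(1+u)^d .$$

By (19), $b=ci'-dj'$ is positive and of order $N$. Up to $o(N)$, we have $c(i'-i)=Muv$ and $d(j'-j)=M\psi(u)$.

Normalize the terms of $\psi(x)^{j'-j}(1+x)^b$ at $x=u$ to form a distribution on the exponents. Up to $o(N)$, its mean is

$$Mu\big((1+u)^n-1\big)+Mu\big(1+v-(1+u)^n\big)=Muv .$$

The contribution of the first factor obeys the law of large numbers. The binomial factor absorbs any discrepancy of size $o(N)$ at a cost $e^{-o(N)}$. Hence

$$[x^{c(i'-i)}]\,\psi(x)^{j'-j}(1+x)^b\doteq\psi(u)^{j'-j}(1+u)^b\,u^{-c(i'-i)} .$$

Stirling's formula gives

$$\binom{j'}j\doteq\frac{(1+u)^{dj'}}{(1+du)^j\psi(u)^{j'-j}},\qquad
\frac{\binom{i'}i}{\binom{ci'}{ci}}\doteq\left[\frac{(1+u+v)^i(uv)^{i'-i}}{\big((1+u)(1+v)\big)^{i'}}\right]^k .$$

Thus, up to a factor $e^{o(N)}$, the probability (7) equals

$$\Big[\frac{\delta(1+u)v^k}{u(1+v)^k}\Big]^{i'-i}\,W^{-i}(1+du)^{-j}\,\omega(i,j).$$

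The bracket equals one by (8). Since (7) is at most one, the lemma follows. ∎

## Appendix III. Proof of Lemma 3

Let $\delta=\Delta(t^*)$ with $t_0\le t^*<1$, and let $v^*$ be the value of $v$ at $t^*$. For any $v>0$, define $x(v)$ and $\eta(v)$ by

$$y-nx=v-nu,\qquad \eta(v)=\frac{xy}{1+u+v+xy}.\tag{20}$$

By (19), $x(v)>u$, and so $y>v$.

*Step 1: the minimizers.* Fix $0<\eta<1$ and $v$. The function $F$ is strictly convex in $\ln x$. Its minimum $F_1(\eta,v)$ is attained where $\eta(1+du+\psi(x))=xy$, and this $x$ increases strictly with $\eta$. Using $\psi(x)=xy+y-nx$ and (19), we find

$$\frac1{c(1-\eta)}\frac{\partial F_1}{\partial u}=\frac1{1+du+y-nx}-\frac1{1+u+v}.\tag{21}$$

This is negative for small $v$ and positive for large $v$. So $F_1(\eta,\cdot)$ attains its minimum, and every minimizer satisfies $x=x(v)$ and $\eta=\eta(v)$.

The right side of (21) decreases strictly with $\eta$. Hence, for $v'<v$, the difference $(F_1(\eta,v)-F_1(\eta,v'))/(1-\eta)$ decreases strictly with $\eta$. It follows that any choice of minimizers $v$ is increasing in $\eta$.

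*Step 2: the sign of the slope.* At $(\eta(v),x(v),v)$ we have $\partial_xF=\partial_vF=0$ and

$$\partial_\eta F=\ln\frac{uy^k}{xv^k}.$$

With $\tau=v/y<1$, equation (20) gives

$$\frac ux-\tau^k=(1-\tau)\Big(\varphi(\tau)-\frac y{nx}\Big).$$

Hold $v$ fixed and let $u$ vary in (20). The last factor is strictly decreasing in $x$, and therefore strictly increasing in $u$.

Suppose that $v$ is the value belonging to some $t\le1$ in Section III-A. Then the last factor vanishes at the value of $u$ belonging to that $t$. So $\partial_\eta F$ has the sign of $\delta-\Delta(t)$. For all larger $v$, we have $y/(nx)>k$, and the sign is negative.

By Lemma 1, there is therefore a $v_-<v^*$ such that $\partial_\eta F$ is negative on $(0,v_-)$, positive on $(v_-,v^*)$, and negative on $(v^*,\infty)$.

*Step 3: large cores.* By (19) and $v>nu$, the ratio $(1+v)/(1+u)$ increases with $v$. By (5), it exceeds $k$ for all $v\ge v^*$. In this range $\mathrm du/\mathrm dv<u/v<1/n$. Hence $u/v$ decreases and $x(v)$ increases. Now

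$$\frac{\eta(v)}{1-\eta(v)}=\frac{x\psi'(x)}{d\,\psi(x)-x\psi'(x)}\cdot\frac{1-nu/v}{1+u/v+1/v},$$

and both factors increase. So $\eta(v)$ increases from $\eta^*=\eta(v^*)$ to 1. By Step 2, $F(\eta(v),x(v),v)$ decreases on $[v^*,\infty)$.

At $v^*$ we have $\partial_\eta F=0$, and therefore

$$F=F-\eta\,\partial_\eta F=k\ln(1-\eta^*)+\ln W+\frac cd\ln Z=-E^*(\delta).$$

Thus $\Phi\le-E^*(\delta)$ on $[\eta^*,1)$.

*Step 4: small cores.* The function $\Phi+kh$ is an infimum of affine functions. It is finite, because $W\ge(1-\delta)^c$ and $1+\psi(x)\ge1+x^d$. So $\Phi$ is continuous on $[0,1]$ and locally Lipschitz in the interior. Wherever $\Phi'$ exists, it equals $\partial_\eta F$ at a minimizer.

For $\eta<\eta^*$, Step 3 shows that every minimizer has $v<v^*$. By Steps 1 and 2, $\Phi$ is first nonincreasing and then nondecreasing on $(0,\eta^*]$. Consequently,

$$\max_{[\alpha_0,1]}\Phi\le\max\{\Phi(\alpha_0),-E^*(\delta)\}.$$

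Finally, $\Phi(\alpha_0)\le\alpha_0\ln\delta$ by (9). ∎

## Appendix IV. Proof of Lemma 4

The *type* of a configuration records how many nodes have each pattern, up to the order of their sockets. Fix a sequence of types converging to $(\nu_{\rm v},\nu_{\rm c})$, with equal label counts on the two sides. To construct one, take rational approximations that satisfy these linear constraints, and give the leftover nodes the unerased all-$00$ pattern.

Let $X(G)$ be the number of configurations of this type on $G$. The number of assignments of patterns to the nodes is $\doteq e^{NH(\nu_{\rm v})+LH(\nu_{\rm c})}$. A uniform matching respects a given assignment with probability $\doteq e^{-cNH(\pi)}$. Thus $\mathbb EX\doteq e^{NS}$.

In the *planted model*, $(G,\sigma)$ is uniform among all pairs of a graph and a configuration of the given type. It can be generated by assigning the patterns first, and then matching sockets of equal label uniformly. Exploring bounded balls around a fixed number of random edges reveals only boundedly many sockets. So these balls are asymptotically disjoint, independent trees with law $\mu_t$. Applying this to two edges and using Chebyshev's inequality shows that $\sigma$ is typical with probability $1-o(1)$.

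Given $G$, let $\sigma'$ be a second uniform configuration of the same type, independent of $\sigma$. We claim that the joint frequencies of the edge labels of $(\sigma,\sigma')$ converge in probability to $\pi\otimes\pi$.

Choose independent uniform edges $e_1,\dots,e_m$. Around each, take the ball extending $2r$ generations on the variable side and $2r+1$ on the check side. With probability $1-o(1)$ these balls are disjoint trees. Identify each with a standard tree by a uniformly random isomorphism. Group the balls according to their boundary labels in $\sigma'$, and permute their contents uniformly within each group.

This operation preserves validity, type and the uniform distribution. So its result $\sigma''$ has the same joint law with $(G,\sigma,e_1,\dots,e_m)$ as $\sigma'$ has.

Let $N\to\infty$ and then $m\to\infty$. By the law of large numbers, the conditional law of $(\sigma''_{e_1},\sigma''_{e_2})$, given everything chosen before the permutation, approaches a product law. Its factors are the laws under $\mu_t$ of the central label, given the respective boundaries. By non-reconstruction, both factors tend to $\pi$ in probability as $r\to\infty$. Hence $(\sigma_{e_1},\sigma_{e_2},\sigma'_{e_1},\sigma'_{e_2})$ converges in law to $\pi^{\otimes4}$. This determines the limiting means and variances of the joint frequencies, and proves the claim.

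Let $Y(G)$ count the ordered pairs of typical configurations of the given type whose joint frequencies are within $\varepsilon_N$ of $\pi\otimes\pi$. A matching respects such a pair of assignments with probability at most $e^{-2cNH(\pi)+o(N)}$. Therefore

$$\mathbb EY\le e^{o(N)}(\mathbb EX)^2.$$

Let $\mathcal G=\{X\ge\mathbb EX/4,\ Y\ge X^2/2\}$. In the planted model, the first condition fails with probability at most $1/4$. The second fails with probability $o(1)$, if $\varepsilon_N\to0$ slowly enough. So $\mathbb E[X\mathbf 1_{\mathcal G}]\ge\mathbb EX/2$ for large $N$. By the Cauchy–Schwarz inequality,

$$\Pr(\mathcal G)\ge\frac{(\mathbb EX)^2}{4\,\mathbb E[X^2\mathbf 1_{\mathcal G}]}\ge\frac{(\mathbb EX)^2}{8\,\mathbb EY}\ge e^{-o(N)} .$$

Every graph in $\mathcal G$ has at least $\sqrt Y\ge\mathbb EX/6$ typical configurations. ∎

## Appendix V. Proof of Lemma 5

### A. Reduction to a Pair of Random Variables

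Omit the index $r$, and write $P_s^+$ for $P_s^{r+1}$. The definitions of $\nu_{\rm c}$ and $\nu_{\rm v}$ give the following recursions, where a subscript $i$ marks the position of a tensor factor:

$$\begin{aligned}
Q_{00}&=P_{00}^{\otimes n},\qquad Q_{10}=P_{01}^{\otimes n},\qquad yQ_{11}=(P_{01}+xP_{11})^{\otimes n}-P_{01}^{\otimes n},\\
vQ_{01}&=yQ_{11}-\textstyle\sum_i(xP_{11}-uP_{10})_i\otimes P_{01}^{\otimes(n-1)},\\
P_{11}^+&=Q_{11}^{\otimes k},\qquad P_{10}^+=Q_{01}^{\otimes k},\qquad P_{00}^+=K^{-1}(Q_{00}+vQ_{01})^{\otimes k}-uP_{10}^+,\\
P_{01}^+&=P_{00}^++\tfrac uv\textstyle\sum_i(Q_{10}-Q_{00})_i\otimes Q_{01}^{\otimes(k-1)} .
\end{aligned}$$

Let $a_r$ be the total variation distance between $P_{01}$ and $P_{00}$. Then

$$a_{r+1}\le\frac\theta n\big(1-(1-a_r)^n\big),$$

so $a_r\to0$.

Let $b_r\le1$ be the mass of the positive part of $P_{10}-(x/u)P_{11}$. The measures $Q_{01}$ and $Q_{11}/t$ have a common minorant of mass at least $1-\theta b_r/k$. Taking its $k$th tensor power gives $b_{r+1}\le1-(1-b_r/k)^k$. So $b_r\to0$ as well.

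By the Markov property, the posterior distribution of the central label given generation $2r$ is a reverse martingale. It therefore converges. From now on, let $P_s$ be the law of its limit given the label $s$. The recursions act continuously on the law of the posterior, so the limiting law is a fixed point. The numbers $a_r,b_r$ are expectations of continuous functions of the posterior. Hence

$$P_{00}=P_{01},\qquad uP_{10}\le xP_{11}.$$

Let $\xi$ and $\chi$ be the densities of $xP_{11}$ and $xP_{11}-uP_{10}$ with respect to $P_{01}+xP_{11}$. Regard them as random variables under $(P_{01}+xP_{11})/(1+x)$. Then $0\le\chi\le\xi\le1$, and their means are $p=x/(1+x)$ and $\beta$. Non-reconstruction holds if $(\xi,\chi)$ is constant.

With respect to $K^{-1}(P_{01}+xP_{11})^{\otimes kn}$, the measures $xP_{11}^+$, $uP_{10}^+$ and $P_{01}^+$ have densities $\Delta\Pi_1$, $\Delta\Pi_2$ and $\Pi_0-\Delta\Pi_2$. The fixed point property therefore says that, for every continuous $f$,

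$$\mathbb Ef(\xi,\chi)=\frac{\mathbb E\,\ell_f}{\bar z},\qquad \ell_f:=z\,f\Big(\frac{\Delta\Pi_1}z,\frac{\Delta(\Pi_1-\Pi_2)}z\Big).\tag{22}$$

Terms with $z=0$ are read as zero. Since $0\le\Pi_2\le\min(\Pi_0,\Pi_1)$, the pair $(\xi,\chi)$ lies in the triangle with vertices $(1,1)$, $(\Delta,0)$, $(0,0)$.

Now let $f$ be affine with $f(p,\beta)=0$, and let $\|f\|_\infty$ be its largest absolute value on this triangle. Then $\ell_f$ has mean zero and is affine in each of the $kn$ input pairs. Apply (22) to $f^2$, and write

$$\frac{\ell_f^2}{z}=\frac{\ell_f^2}{\bar z}+\frac{\ell_f}{z}\cdot\frac{\ell_f(\bar z-z)}{\bar z}.$$

The Cauchy–Schwarz inequality gives

$$\operatorname{Var}f(\xi,\chi)=\frac1{\bar z}\,\mathbb E\frac{\ell_f^2}z\le\frac{\|\ell_f\|\big(\|\ell_f\|+\|f\|_\infty\operatorname{sd}z\big)}{\bar z^2}.\tag{23}$$

### B. Case 1: The Explicit Condition

Let $\Sigma$ be the covariance matrix of $(\xi,\chi)$, and let $\Sigma_0$ be that of the three-point law. The latter law has the same mean and is supported on the vertices of the triangle. By convexity, $\Sigma\preceq\Sigma_0$ in the positive semidefinite order. Let $\rho\in[0,1]$ be the least number with $\Sigma\preceq\rho\Sigma_0$.

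Expand a multi-affine function of the input pairs around their means. Its variance is a sum of quadratic forms in the matrices $\Sigma^{\otimes j}$, $j\ge1$. Since $\Sigma^{\otimes j}\preceq\rho\,\Sigma_0^{\otimes j}$, this variance is at most $\rho$ times its value under the three-point law.

Take

$$f_1=\chi-\beta,\qquad f_2=\frac{\xi-\chi}{\Delta}-\zeta(1-\chi).$$

Then $\ell_{f_i}=\ell_i$, $\|f_1\|_\infty=\hat\beta$ and $\|f_2\|_\infty=\hat\zeta$. Under the three-point law, $f_1$ and $f_2$ are uncorrelated, with variances $\beta(1-\beta)$ and $(1-\beta)\zeta(1-\zeta)$. The largest eigenvalue of a covariance matrix is at most its trace. With (23), this gives

$$\rho\le\frac{\operatorname{Var}f_1}{\beta(1-\beta)}+\frac{\operatorname{Var}f_2}{(1-\beta)\zeta(1-\zeta)}\le\Lambda(t)\,\rho .$$

If $\Lambda(t)<1$, then $\rho=0$.

### C. Case 2: Near the Threshold

Suppose that $(\xi,\chi)$ is nonconstant along a sequence $t\to1$, in which the value $t=1$ is allowed. Write $s_\xi,s_\chi$ for the standard deviations.

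Any weak limit of these laws solves (22) at $t=1$. There $\beta=0$, so $\chi=0$ and $z=1$. Put $q=1-(1-p)^n$, so that $p=\Delta q^k$. The variance $V\in[0,p(1-p)]$ of the limiting $\xi$ satisfies

$$V=\Delta^2\Big[q^2+\big((1-p)^2+V\big)^n-(1-p)^{2n}\Big]^k-p^2 .$$

The right side is convex in $V$ and vanishes at 0. At $V=p(1-p)$ it equals $\Delta p-p^2<p(1-p)$. Hence $V=0$, and $s_\xi,s_\chi\to0$ along the sequence.

Let $a=(1-p)^{n-1}<1$ and $b=\Delta q^{k-1}<1$, evaluated at $t=1$. Then $ab=x/y=1/(kn)$. At $t=1$ and at the mean input, the gradients with respect to one input pair $(\xi,\chi)$ are

$$\nabla\ell_{\chi-\beta}=(0,\ ab),\qquad \nabla z=\big(0,\ -a(1-b)\big),\qquad \nabla(\Delta\Pi_1)=(ab,\ 0).$$

Terms of higher degree contribute $O((s_\xi^2+s_\chi^2)^2)$ to the variances. Also, $\bar z\to1$. Applying (23) to $f=\chi-\beta$ gives

$$s_\chi^2\le kn\,a^2b\,s_\chi^2+o(s_\xi^2+s_\chi^2)=a\,s_\chi^2+o(s_\xi^2+s_\chi^2).$$

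Thus $s_\chi=o(s_\xi)$, and $\operatorname{sd}z=o(s_\xi)$. Applying (23) to $f=\xi-p$, for which $\ell_f=\Delta\Pi_1-pz$, now gives

$$s_\xi^2\le\Big(\frac1{kn}+o(1)\Big)s_\xi^2 .$$

So $s_\xi=s_\chi=0$ eventually, which is a contradiction.

### D. Case 3: Large Check Degree

Here $d$ is large and all constants are absolute. Let $V=\operatorname{Var}\xi+\operatorname{Var}\chi$.

From (3) and $\varphi<d$ we get $nx\le2\ln d$. Since $v>k-1$, we have $(1+1/v)^k\le4$, and so $1/d\le\Delta\le4u$. Hence

$$w:=\ln(x/u)=-k\ln t\le\ln\ln d+3 .$$

For a single pair $(A,B)=(A_j,B_j)$,

$$\mathbb EA=\frac1{1+y}\le\frac1k,\qquad \mathbb EB=\frac{y-v}{1+y}\le1-t\le\frac wk,\qquad \bar z\ge(1-\mathbb EB)^k\ge e^{-w}.$$

*Variances.* Write $A=(1-\xi_1)A'$ and $B=\chi_1A'+(1-\xi_1)B'$, where $A',B'$ are formed from the other $n-1$ inputs. Then

$$\mathbb E(A'^2+B'^2)\le\mathbb E(A'+B')\le(1+x)\,\mathbb E(A+B)\le\frac{2(1+w)}k .$$

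The Efron–Stein inequality gives

$$k(\operatorname{Var}A+\operatorname{Var}B)\le4(1+w)nV.\tag{24}$$

For $f=\xi-p$ and $f=\chi-\beta$, the partial derivatives of $\ell_f$ in $A_j$ and $B_j$ are $O(x)$. A second application of the Efron–Stein inequality yields

$$\|\ell_f\|^2=O\big(x^2(1+w)n\big)V=O(d^{-5/6})V.\tag{25}$$

*The lower tail of $z$.* We have $0\le\xi-\chi\le\Delta$ and $p\ge\mathbb E(\xi-\chi)=u/(1+x)\ge\Delta/5$. These facts and Chebyshev's inequality give

$$\Pr(\xi\ge\Delta/10)\ge\frac1{10},\qquad \Pr(\xi<\Delta/10)\le100d^2V .$$

Call $j$ *bad* if fewer than $n/20$ of the $\xi_{ji}$ are at least $\Delta/10$. A bad $j$ has an input below $\Delta/10$. Take a union bound over that input, and apply Chernoff's bound to the others. The probability that some $j$ is bad is then at most

$$100\,kn\,d^2Ve^{-\Omega(d)}=O(d^{-1})V .$$

The number $B_j$ is at most the probability of at most one success in independent trials with success probabilities $\xi_{ji}$. So, if $j$ is not bad,

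$$B_j\le\Pr\Big(\operatorname{Bin}\big(\lceil n/20\rceil,\tfrac1{10d}\big)\le1\Big)\le b_*,$$

for an absolute constant $b_*<1$. If no $j$ is bad, then $z\ge\Pi_0\ge\exp\big(-\sum_jB_j/(1-b_*)\big)$. In that case, $z<d^{-1/2}$ implies $\sum_jB_j\ge2T$, where $T=\frac14(1-b_*)\ln d$.

The mean of this sum is at most $w\le T$. Its variance $\varsigma$ is at most $w$, and it is also bounded by (24). Bennett's inequality gives

$$\Pr\Big(\sum_jB_j\ge2T\Big)\le\Big(\frac{e\varsigma}T\Big)^T\le\varsigma\Big(\frac{ew}T\Big)^{T-1}=O(d^{-1})V,$$

because $(ew/T)^{T-1}$ decays faster than any power of $d$. Thus $\Pr(z<d^{-1/2})=O(d^{-1})V$.

*Conclusion.* In the identity in (23), use (25) where $z\ge d^{-1/2}$, and use $\ell_f^2/z\le z$ elsewhere. Summing over the two choices of $f$ gives

$$V\le e^w\,O(d^{-1/3})\,V .$$

Hence $V=0$ for $d\ge d_0$. ∎

## Appendix VI. Estimates for Large Degrees

Let $d$ be large and $5\ln d\le c<d$, so that $c$ is large too. All constants are absolute.

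*The threshold.* From (3), $\ln\varphi(t)\le nx\le2\ln c$ for all $t$. At $t=1$ we have $x/(1+x)\le\delta_{\rm BP}\le4x$. Therefore

$$\frac{\ln c}{2d}\le\delta_{\rm BP}\le\frac{9\ln c}d .$$

*The endpoint $\delta_0$.* Suppose that $\delta_0\ge1/d$. At $t=t_0$ we then have $u\ge1/(4d)$, so $w=-k\ln t\le\ln\ln c+3$. Also,

$$\varphi(t)=\sum_{j<k}e^{-wj/k}\ge\frac k{1+w}.$$

For large $c$, it follows that $v=t\varphi\,nx\ge t\varphi\ln\varphi>k$. This contradicts $v=v_0<k$. Hence $\delta_0<1/d$.

*The constant $\alpha_0$.* Put $\lambda=\ln(c/(3\ln d))\ge\ln(5/3)$. For $0<\eta\le d^{-2}$, take $x=\sqrt{\eta/d}$ in the definition of $g$. Then $\psi(x)\le d\eta$, and

$$g(\eta)\le\eta\Big[\Big(\frac c2-1\Big)\ln\eta+c+\frac c2\ln d\Big]<0 .$$

For $d^{-2}\le\eta\le\lambda/d$, take $x=\eta/(1-\eta)$. Then

$$g(\eta)\le h(\eta)-c\eta(1-\eta)^n\le\eta\big[1+2\ln d-(3-o(1))\ln d\big]<0 .$$

Hence $\alpha_0\ge\lambda/d$.

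*Proof of (18).* For $1/d\le\delta\le\delta_{\rm BP}$, these estimates give

$$D(\delta_{\rm BP}\|\delta)\le\delta_{\rm BP}\ln\frac{\delta_{\rm BP}}\delta=O\Big(\frac{\ln c\,\ln\ln c}d\Big),\qquad \alpha_0\ln\frac1\delta\ge\frac{\lambda\ln d}{2d}.$$

If $c\ge\ln^3d$, then $\lambda\ge\frac12\ln c$, and $\ln\ln c=o(\ln d)$. If $c<\ln^3d$, then $\ln c\,\ln\ln c=o(\ln d)$. In either case (18) holds for large $d$. ∎
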